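# Material-Wise Spectral Super-Resolution: Sum-to-One, Hallucination, and Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unregistered fusion of a hyperspectral image (HSI) and a multispectral image (MSI), the HSI can be super-resolved by passing each abundance map through a learned translator. True abundances sum to one, but nothing forces separately translated maps to do so. This paper asks what their failure to sum to one reveals. For three or more materials and a broad class of spatially dependent scenes, we show that this observable residual equals, up to constant factors, the squared distance from the output to a linear filter of the unobserved true maps. Combining it with two scalar statistics of the MSI gives an unsupervised loss that is equivalent to the true mean squared error, modulo a global shift. The degradation may be unknown, nonlinear, and non-invertible. The constants are independent of the degradation, the translator, and the image size. The guarantee fails for two materials, and it fails for translators that see all materials together.

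**Index Terms.** Unregistered image fusion, hyperspectral super-resolution, sum-to-one constraint, hallucination, recoverability.

## I. Introduction

When an HSI and an MSI are unregistered, no paired examples are available for *hyperspectral super-resolution* (HSR). The FRESCO method of Song, Shrestha and Fu [1] deals with this by unmixing both images. It then trains one translator to turn the HSI abundance patches of each material into patches distributed like those of the MSI.

The translator processes one material at a time. The sum-to-one constraint is used during unmixing, but it does not appear in the translation loss. We ask: *if separately super-resolved abundance maps still sum to one, must their details be real?*

**Challenges.** Existing theory does not answer this question, for three reasons.

(i) *Reliance on Invertibility.* The guarantees for unpaired translation in [1]–[3] assume a bijection between the two domains. Relaxing this assumption is left open in [1].

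(ii) *Unverifiable Outputs.* A translator can match distributions perfectly and still alter the content. This is excluded by a diversity assumption in [1], [2], and by Jacobian sparsity plus a paired sample in [3]. Neither approach measures the error of a given translator.

(iii) *Many Dependent Pixels.* Computed outputs sum to one only approximately. A stability bound must tolerate spatial dependence and should not deteriorate as the receptive field grows.

**Contributions.** We answer the question under a generative model of the scene.

- *An Observable Measure of Hallucination.* The sum-to-one residual is equivalent to the energy of the output that no fixed linear filter of the true maps explains (Theorem 1).
- *Recoverability without Invertibility.* This residual and two numbers from the MSI determine the reconstruction error up to constant factors (Theorem 2). No overlap, paired sample, or diversity among materials is required.
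- *Necessity.* The conclusion fails without three materials, without the sum-to-one term, or without separate processing (Theorem 3).

**Notation.** For a random variable, $\|Z\|=(\mathbb EZ^2)^{1/2}$, and ${\rm sd}(Z)$ is its standard deviation. Vector norms carry subscripts. We write $\mathbb E_G$ and ${\rm Var}_G$ for moments conditional on $G$, and $z_\pm=\max(\pm z,0)$. The probability simplex in $\mathbb R^R$ is $\Delta$, and $\Delta_m=\{x\in\Delta: mx\in\mathbb Z^R\}$. The $j$th coordinate vector is $e_j$.

## II. Background and Problem Statement

### A. HSR by Abundance Translation

Let $V=(\mathbb Z/n\mathbb Z)^2$ be the high-resolution grid over the HSI region, with unit steps $d_1,d_2$. Let $|v|$ be the grid distance from $v$ to $0$. The desired image is $\sum_{r=1}^R S_r\circ c_r$, where $c_r$ is the spectrum of material $r$ and $S_r\in[0,1]^V$ is its abundance map. Each pixel $S(j)=(S_1(j),\dots,S_R(j))$ lies in $\Delta$.

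As in the HSR analysis of [1], we take the unmixing as done. The observed and translated maps are
$$S_r^{\rm (H)}=\mathcal D(S_r,N_r),\qquad \widehat S_r=f\big(S_r^{\rm (H)}\big)\in\mathbb R^V. \tag{1}$$
The optional noises $N_1,\dots,N_R$ are independent of one another and of all scene variables. The degradation $\mathcal D$ and the translator $f$ are arbitrary measurable maps for which $\widehat S_r$ is square-integrable. The sliding-window inference of [1] has this form.

### B. Sum-to-One as a Functional Equation

Suppose for illustration that pixels are pure and there is no noise. Fix an output pixel, and let $\varphi(A)$ be its value for a material that occupies the set $A\subseteq V$. Compare the scenes $(A,B,\text{rest})$ and $(A\cup B,\emptyset,\text{rest})$. The third material cannot tell them apart. If the outputs sum to one in both scenes, then
$$\varphi(A)+\varphi(B)=\varphi(A\cup B)+\varphi(\emptyset).$$
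So the output is affine in the *true* map, however nonlinear it is in the observed one.

This exact argument is classical. It underlies the characterization of linear opinion pools by Aczél and Wagner [4] and McConway [5]. Yang, Fu, Sidiropoulos and Huang [6] used a sum-to-one equation to remove scalar nonlinearities in unmixing.

Stable versions of related statements go back to Kalai's quantitative Arrow theorem [7] and the Friedgut–Kalai–Naor (FKN) theorem [8]. For independent coordinates, Alekseev and Filmus [9] prove stability for Boolean functions that approximately preserve any given predicate. This covers independent pure pixels with binary outputs, and their general rate is of tower type. For dependent coordinates, there are results for mean-field voters [10] and high-dimensional expanders [11]. We need real-valued outputs, mixed and spatially dependent pixels, and a linear rate. We know of no earlier result that provides these together.

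### C. Problem Statement of This Work

For an output pixel $i$, define
$${\rm Res}_i={\rm Var}\Big(\sum_r\widehat S_r(i)\Big),\qquad {\rm Hal}_i=\min_{w\in\mathbb R^V}\sum_r{\rm Var}\big(\widehat S_r(i)-\langle w,S_r\rangle\big).$$
The residual ${\rm Res}_i$ involves only the output. We call ${\rm Hal}_i$ the *hallucination*. It is what remains after allowing for constant offsets and any fixed blur, sharpening, or displacement of the truth; see [12] for other ways to assess hallucination. The reconstruction error is
$${\rm Err}(f)=\min_{t\in V}\frac1{n^2}\sum_{i\in V}\sum_r\big\|\widehat S_r(i)-S_r(i+t)\big\|^2.$$
The shift $t$ is unavoidable, since it can be absorbed into the unknown $\mathcal D$. Our goal is to bound ${\rm Hal}_i$ and ${\rm Err}$ on both sides by observable quantities.

## III. Linearity via the Sum-to-One Residual

### A. Scene Model

We require that sum-to-one be the only additive relation among the abundances within a pixel.

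**Definition 1 (Rigid Pixel Law).** A law $\nu$ on $\Delta$ is *$\gamma$-rigid*, for $\gamma>0$, if ${\rm Var}_\nu(x_r)\ge\gamma$ for every $r$, and all square-integrable $u_1,\dots,u_R$ satisfy
$${\rm Var}_\nu\Big(\sum_r u_r(x_r)\Big)\ge\gamma\min_{a\in\mathbb R}\sum_r{\rm Var}_\nu\big(u_r(x_r)-ax_r\big). \tag{2}$$

**Assumption 1 (Scene Generative Model).** Let $\nu$ be $\gamma$-rigid and let $\theta\in(0,1]$. The scene is generated as follows.

1. A layout $G$ is drawn from an arbitrary law on a standard Borel space.
2. Given $G$, pixels $T(j)$ are drawn independently, with densities $p_j(\cdot\mid G)\le\kappa$ relative to $\nu$.
3. Independently at each pixel, $S(j)$ is a fresh draw from $\nu$ with probability $\theta$, and equals $T(j)$ otherwise.

**Assumption 2 (Hidden Layout).** There is $\Lambda\ge1$ such that every square-integrable $h$ satisfies ${\rm Var}\,h(G)\le\Lambda\,\mathbb E\,{\rm Var}(h(G)\mid T)$.

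The layout carries the spatial structure, and the other two stages supply pixel-scale variability. Assumption 2 says that no feature of the layout can be read from $T$ with near certainty.

**Lemma 1.** *Let $R\ge3$.*

*(a) The uniform law on $\Delta$ is rigid, and so is every law with support $\Delta_m$, $m\ge1$.*

*(b) Suppose $G=(G_j)_{j\in V}$ is Gaussian with covariance at most $\lambda I$. Suppose also that $p_j=p(\cdot\mid G_j)$ is continuously differentiable in $G_j$, with $\|\nabla_{G_j}\log p\|_2\le\beta$. Then Assumption 2 holds with $\Lambda=1+\lambda\beta^2$.*

*(c) Suppose $G$ is a finite family of independent variables and $p_j\ge1/\kappa$. Suppose each $p_j$ depends on at most $K$ variables, and each variable affects at most $K$ of the $p_j$. Then Assumption 2 holds with $\Lambda=1+K\kappa^{2K}$.*

*(d) Every scene law with support $\Delta_m^V$ satisfies Assumptions 1–2 with some constants.*

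The constants in (b) and (c) do not depend on $n$, while those in (d) may. Part (c) includes pixel-wise corrupted dead-leaves mosaics with bounded leaves. Dead leaves are used to model abundance maps in [13].

### B. The Residual Measures Hallucination

**Theorem 1 (Linearity).** *Let $R\ge3$, let Assumption 1 hold, and put $\gamma_0=\theta\gamma/\kappa$. Consider any $\mathcal D$ and $f$ in (1), and any pixel $i$.*

*(a) There is a layout-dependent filter $a(G)\in\mathbb R^V$ such that*
$$\sum_r\mathbb E\,{\rm Var}_G\big(\widehat S_r(i)-\langle a(G),S_r\rangle\big)\le R\gamma_0^{-4}\,{\rm Res}_i .$$

*(b) If Assumption 2 also holds, then*
$$\frac1R\,{\rm Res}_i\le{\rm Hal}_i\le\frac{2R\Lambda^2}{\gamma_0^5}\,{\rm Res}_i .$$

The proof is in Appendix B, and its outline is as follows. Given $G$, each output is expanded into interactions among pixels. Interactions of two or more pixels cannot cancel across materials. This is a quantitative analogue of the growth of Kruskal rank under Khatri–Rao products [14], and it gives (a). For (b), we draw a second layout from the posterior given $T$. The two filters explain the same output, so they nearly agree. This step is in the spirit of agreement testing [11].

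**Remark 1.** For independent, equiprobable pure pixels, Kalai's calculation [7] gives small constants. The degree-$k$ Fourier coefficients of the $R$ outputs enter ${\rm Res}_i$ through the matrix with diagonal entries $1$ and off-diagonal entries $(1-R)^{-k}$. Common filters give a zero eigenvalue at $k=1$. All other eigenvalues lie in $[1-(R-1)^{-2},\,R/(R-1)]$. For $R=3$, this yields $\frac23{\rm Res}_i\le{\rm Hal}_i\le\frac43{\rm Res}_i$.

**Remark 2.** Part (b) needs a condition like Assumption 2. Let $G$ be a fair coin that selects one of two i.i.d. scene laws, with each material having different means under the two. As $n\to\infty$, every material can infer $G$ from its own map and output $S_r(j_G)$, where $j_0\ne j_1$. Then ${\rm Res}_i\to0$, but ${\rm Hal}_i\ge\gamma_0/2-o(1)$. Information shared by all materials lets them hallucinate consistently.

## IV. HSR via Sum-to-One and Two MSI Statistics

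### A. Problem Formulation for HSR

Theorem 1 leaves a linear filter undetermined. To identify it, we use the contrast and roughness of one material:
$$\sigma={\rm sd}(S_1(0)),\qquad \rho=\max_{k=1,2}\|S_1(d_k)-S_1(0)\|.$$
These two numbers are all that we take from the MSI. Its region must share their values with the HSI region, but the regions need not overlap.

**Assumption 3 (Stationarity and Pure Pixels).** The law of $S$ is shift-invariant, and $\theta\,\nu(\{x\})\ge q>0$ at each vertex $x$ of $\Delta$. Moreover, there is $\mu>0$ such that $\|S_1(v)-S_1(0)\|\ge\rho+\mu$ whenever $|v|\ge2$.

The last condition says that adjacent pixels are more alike than more distant ones.

Let the resolution ratio $s$ divide $n$, with $n>2s$. Call $f$ *admissible* if its outputs lie in $[0,1]$ and the law of $(S,\widehat S)$ is invariant under shifts in $sV$. This holds for a clipped sliding-window translator when $\mathcal D$ blurs, downsamples by $s$, and adds stationary noise. We propose the loss
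$$\mathcal L(f)=\frac1{n^2}\sum_{i\in V}\bigg[\Big\|\sum_r\widehat S_r(i)-1\Big\|^2+\big(\sigma-{\rm sd}(\widehat S_1(i))\big)_+^2+\sum_{k=1}^2\big(\|\widehat S_1(i+d_k)-\widehat S_1(i)\|-\rho\big)_+^2\bigg]. \tag{3}$$
It asks that the outputs sum to one, have at least the contrast of the MSI, and be no rougher than the MSI.

### B. HSR Recoverability

**Theorem 2 (Robust HSR Recoverability).** *Let $R\ge3$ and let Assumptions 1–3 hold. There is a constant $C=C(R,s,\gamma_0,\Lambda,q,\mu)$ such that every $\mathcal D$ and every admissible $f$ satisfy*
$$\frac{\mathcal L(f)}{R+9}\le{\rm Err}(f)\le C\,\mathcal L(f).$$
*In particular, $\mathcal L(f)=0$ if and only if all abundance maps are recovered almost surely, up to one common shift. If $\widehat f$ minimizes $\mathcal L$ over a class $\mathcal F$ of admissible translators, then*
$${\rm Err}(\widehat f)\le C(R+9)\inf_{f\in\mathcal F}{\rm Err}(f).$$

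After the same shift, the per-pixel mean squared error of the image $\sum_r\widehat S_r\circ c_r$ is at most $\|[c_1,\dots,c_R]\|_2^2\,{\rm Err}(f)$.

The proof, in Appendix C, uses each term of (3) once. The first makes every output pixel close to a linear filter. The second forces that filter to select a single true pixel, by an FKN-type lemma for dependent variables. The third forces the selected pixels to form a translate of the grid.

**Remark 3.** The last two terms of (3) vanish when the output reproduces the one- and two-pixel statistics of the MSI, as distribution matching aims to do. For such a translator, however it was trained, the mean squared violation of sum-to-one is itself equivalent to the true error.

### C. Necessity of the Three Ingredients

**Theorem 3 (Necessity).** *Let $s\ge4$ and $R\ge2$. There are a scene law satisfying Assumptions 1–3 and a linear degradation, injective on the possible maps, for which ${\rm Err}>0$ occurs in each of the following cases.*

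*(a) $R=2$, the translator is admissible, and $\widehat S$ has the same joint law as $S$. In particular, $\mathcal L=0$.*

*(b) $R\ge3$, the translator is admissible and bijective, and each $\widehat S_r$ has the same law as $S_r$.*

*(c) $R\ge3$, the translator is admissible except that it sees all materials together, and $\widehat S$ has the same joint law as $S$. In particular, $\mathcal L=0$.*

The proof is in Appendix D. In (b) the materials are identically distributed, so the diversity assumption of [1] fails, although Theorem 2 applies. Part (c) has a design consequence: the residual is informative because the materials are processed apart. Enforcing sum-to-one by a softmax across materials would remove that information.

## V. Conclusion

With three or more materials, the failure of separately translated abundance maps to sum to one measures their hallucination. Together with two MSI statistics, it determines the reconstruction error up to constant factors, whether or not the degradation is invertible.

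The results have several limitations. Our scene model is different from that of [1], and it requires some variability at the pixel scale. The statements concern population losses and do not cover unmixing errors that are correlated across materials. The constant in Theorem 1 is polynomial in the model parameters, but our constant in Theorem 2 is exponential in $\Lambda/q^4$. That theorem therefore gives a linear rate as the loss tends to zero, but no useful numerical bound for a strongly lossy sensor. We have not tested the loss on real images.

---

# Supplementary Materials

## Appendix A. Proof of Lemma 1

### A. Preliminaries

A square-integrable function of independent pixels has an orthogonal *Hoeffding decomposition* $\psi=\sum_{A\subseteq V}\psi_A$. The term $\psi_A$ depends only on the pixels in $A$ and is centered in each of them. We always apply this decomposition conditionally on $G$.

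We also use two standard inequalities [15, Ch. 3].

- *Gaussian Poincaré.* If $G$ is Gaussian with covariance at most $\lambda I$, then ${\rm Var}\,h(G)\le\lambda\,\mathbb E\|\nabla h(G)\|_2^2$.
- *Efron–Stein.* If $G$ has independent coordinates and $G^\alpha$ resamples coordinate $\alpha$, then ${\rm Var}\,h(G)\le\frac12\sum_\alpha\|h(G^\alpha)-h(G)\|^2$.

Assumption 2 says that the operator $h\mapsto\mathbb E[h(G)\mid T]$ has squared norm at most $1-1/\Lambda$ on centered functions. Its adjoint has the same norm. Hence the assumption is equivalent to
$${\rm Var}(\mathbb E_G\psi(T))\le(\Lambda-1)\,\mathbb E\,{\rm Var}_G\,\psi(T)\quad\text{for all }\psi. \tag{4}$$
Since $G\to T\to S$ is a Markov chain, the operator $\psi\mapsto\mathbb E_G\psi(S)$ obeys the same norm bound. Thus Assumption 2 implies
$${\rm Var}\,\psi(S)\le\Lambda\,\mathbb E\,{\rm Var}_G\,\psi(S),\qquad\text{and so}\quad {\rm sd}\langle w,S_r\rangle\le\sqrt\Lambda\,\|w\|_2. \tag{5}$$

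### B. Proof of the Lemma

(a) Suppose that $\sum_ru_r(x_r)$ is constant on $\Delta_m$. For $r\ne r'$, compare $(x_r,x_{r'})=(t+1/m,0)$ with $(t,1/m)$, giving the remaining mass to a third material. This shows that
$$u_r(t+1/m)-u_r(t)=u_{r'}(1/m)-u_{r'}(0).$$
Hence the $u_r$ are affine with a common slope. Both sides of (2) are positive semidefinite forms on a finite-dimensional space, and the right side vanishes whenever the left side does. So (2) holds for some $\gamma>0$.

For the uniform law, the self-adjoint operator $u\mapsto\mathbb E[u(x_2)\mid x_1=t]$ sends $t^k$ to $(1-t)^k/\binom{k+R-2}{k}$. The orthogonal polynomials are therefore eigenfunctions, with eigenvalues $\lambda_k=(-1)^k/\binom{k+R-2}{k}$. In degree $k\ge1$, the left side of (2) has eigenvalues $1+(R-1)\lambda_k$ and $1-\lambda_k$. The only zero occurs at $k=1$ and corresponds to a common slope. All other eigenvalues are at least $1/2$.

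(b) Put $h(G)=\mathbb E_G\psi(T)$. The score $\nabla_{G_j}\log p$ is a centered function of $T(j)$, so $\nabla_{G_j}h=\mathbb E_G[\psi_{\{j\}}\nabla_{G_j}\log p]$. Hence $\|\nabla h\|_2^2\le\beta^2{\rm Var}_G\psi$, and the Poincaré inequality gives (4).

(c) Keep the same $h$. Let $B_\alpha$ be the set of pixels affected by coordinate $\alpha$, and put $Q=\prod_{j\in B_\alpha}p_j(T(j)\mid G^\alpha)/p_j(T(j)\mid G)$. For fixed $G$ and $G^\alpha$, we have $\mathbb E_GQ=1$ and $0\le Q\le\kappa^{2K}$. Therefore
$$\big(h(G^\alpha)-h(G)\big)^2=\big(\mathbb E_G[\psi(Q-1)]\big)^2\le\kappa^{2K}\sum_{\emptyset\ne A\subseteq B_\alpha}\mathbb E_G\psi_A^2.$$
Each nonempty $A$ lies in at most $K$ of the sets $B_\alpha$. The Efron–Stein inequality gives (4).

(d) Let $\nu$ be uniform on $\Delta_m$. Let $P$ be the scene law, viewed as a row vector, and let $W_\theta$ be the transition matrix of stage 3 of Assumption 1. Since $W_\theta\to I$ as $\theta\to0$, the vector $PW_\theta^{-2}$ is a strictly positive probability vector for small $\theta$. Draw $G$ from it, and apply $W_\theta$ twice to obtain $T$ and $S$.

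Assumption 1 then holds with $\kappa=|\Delta_m|$. The pair $(G,T)$ has full support, so $\mathbb E\,{\rm Var}(h(G)\mid T)$ vanishes only for constant $h$. Assumption 2 follows because the space of such $h$ is finite-dimensional. ∎

## Appendix B. Proof of Theorem 1

The sum $\sum_r\langle w,S_r\rangle$ is constant for every $w$. Cauchy–Schwarz therefore gives ${\rm Res}_i\le R\,{\rm Hal}_i$. It remains to prove the upper bounds.

*Step 1) Removing the noise.* Put $\varphi_r=\mathbb E[\widehat S_r(i)\mid S]$, which is a function of $S_r$ alone. Given $(G,S)$, the differences $\widehat S_r(i)-\varphi_r$ are centered and independent. They add the same amount, $\sum_r\|\widehat S_r(i)-\varphi_r\|^2$, to ${\rm Res}_i$ and to each quantity being bounded. The claimed constants exceed one, so we may assume that $\widehat S_r(i)=\varphi_r$. Write $\Phi=\sum_r\varphi_r$.

*Step 2) One pixel.* In Steps 2 and 3, $G$ is fixed and all norms are conditional on it. The pixels $S(j)$ are independent, and their laws $\nu_j$ have densities in $[\theta,\kappa]$ relative to $\nu$. In particular, the conditional norms of the $\varphi_r$ are bounded uniformly in $G$. Every function $g$ satisfies
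$$\theta\,{\rm Var}_\nu g\le{\rm Var}_{\nu_j}g\le\kappa\,{\rm Var}_\nu g.$$
So $\nu_j$ is $\gamma_0$-rigid. Note that $\gamma_0\le1/4$.

Let $U_{r,j}\subset L^2(\nu_j)$ be the space of centered functions of $x_r$, and let $\bar x_r$ be the centered coordinate. Take $u_r\in U_{r,j}$ for all $r$, with $u_{r'}=0$ for some $r'$. Let $a$ attain the minimum in (2) for $\nu_j$, and put $m_r=\|u_r-a\bar x_r\|^2$. Then $m_{r'}\ge\gamma_0a^2$. For $r\ne r'$, it follows that
$$\|u_r\|^2\le2m_r+\frac{a^2}2\le\frac{m_r+m_{r'}}{\gamma_0}\le\gamma_0^{-2}\Big\|\sum_lu_l\Big\|^2.$$
Now let $J$ be a set of at most $R-2$ materials that does not contain $r$. Let $P_{J,j}$ be the projection onto the orthogonal complement of $\sum_{l\in J}U_{l,j}$. Some material lies outside $J\cup\{r\}$, so the last display gives
$$\|P_{J,j}u\|\ge\gamma_0\|u\|\qquad\text{for all }u\in U_{r,j}. \tag{6}$$

*Step 3) Interactions cannot cancel.* Since $\varphi_r$ depends only on $S_r$, its Hoeffding component $\varphi_{r,A}$ lies in $\bigotimes_{j\in A}U_{r,j}$.

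Suppose that $A$ contains two distinct pixels $j$ and $k$. Because $R\ge3$, the materials other than $r$ split into two nonempty sets $J$ and $J'$, each of size at most $R-2$. Apply $P_{J,j}$ in coordinate $j$ and $P_{J',k}$ in coordinate $k$. This projection annihilates $\varphi_{l,A}$ for every $l\ne r$. Applying (6) in each of the two tensor factors gives
$$\|\Phi_A\|\ge\|P_{J,j}P_{J',k}\varphi_{r,A}\|\ge\gamma_0^2\|\varphi_{r,A}\|.$$

For $A=\{j\}$, rigidity gives a least-squares slope $a_j(G)$ with
$$\sum_r\|\varphi_{r,\{j\}}-a_j(G)\bar x_r\|^2\le\gamma_0^{-1}\|\Phi_{\{j\}}\|^2.$$
This slope is a bounded measurable function of $G$. Sum over nonempty $A$ and average over $G$. For each $r$, we obtain
$$\mathbb E\,{\rm Var}_G\big(\varphi_r-\langle a(G),S_r\rangle\big)\le\gamma_0^{-4}\,\mathbb E\,{\rm Var}_G\Phi\le\gamma_0^{-4}{\rm Res}_i=:\epsilon^2. \tag{7}$$
This proves (a).

*Step 4) The filter is nearly independent of the layout.* By (7), there is a function $b$ such that $\|\varphi_1-b(G)-\langle a(G),S_1\rangle\|\le\epsilon$. Draw $G'$ from the law of $G$ given $T$, conditionally independently of $(G,S)$. Then $(G',S)$ has the same law as $(G,S)$, so
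$$\big\|b(G)-b(G')+\langle a(G)-a(G'),S_1\rangle\big\|\le2\epsilon.$$
Given $(G,G',T)$, the variables $S_1(j)$ are independent, with variances at least $\theta\gamma\ge\gamma_0$. Hence $\gamma_0\,\mathbb E\|a(G)-a(G')\|_2^2\le4\epsilon^2$.

Put $w=\mathbb Ea(G)$. Applying Assumption 2 to each $a_j$ gives
$$\mathbb E\|a(G)-w\|_2^2\le\Lambda\sum_j\mathbb E\,{\rm Var}(a_j(G)\mid T)=\frac\Lambda2\,\mathbb E\|a(G)-a(G')\|_2^2\le\frac{2\Lambda\epsilon^2}{\gamma_0}.$$

*Step 5) Conclusion.* Given $G$, the $S_r(j)$ are independent with variances at most $1/4$. Together with (7), this yields
$$\mathbb E\,{\rm Var}_G\big(\varphi_r-\langle w,S_r\rangle\big)\le2\epsilon^2+\tfrac12\mathbb E\|a(G)-w\|_2^2\le\frac{2\Lambda\epsilon^2}{\gamma_0}.$$
By (5), ${\rm Var}(\varphi_r-\langle w,S_r\rangle)\le2\Lambda^2\gamma_0^{-5}{\rm Res}_i$. Summing over $r$ proves (b). ∎

## Appendix C. Proof of Theorem 2

### A. Preliminaries

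Write $X_j=S_1(j)$. Given $G$, these variables are independent, and each takes each of the values $0$ and $1$ with probability at least $q$. Throughout this subsection, $Z=b+\langle w,X\rangle$.

The first lemma says that a nearly bounded filter is close to an $\ell_1$ ball. It is a relative of Montgomery-Smith's lower tail bound for Rademacher sums [16].

**Lemma 2.** *Let $I$ be an interval of length $a\ge0$, and suppose that $\|{\rm dist}(Z,I)\|\le\epsilon$. Let $u$ be the Euclidean projection of $w$ onto the $\ell_1$ ball of radius $a$. Then $|u_j|\le|w_j|$ for all $j$, and for every $\eta\in(0,1]$,*
$$\|w-u\|_2\le\eta a+M\epsilon,\qquad M=2e^{1/(2q\eta^2)}.$$

*Proof.* The projection is a soft thresholding, which gives the first claim. Assume that $w\ne u$, and put $y=(w-u)/\|w-u\|_2$. Optimality of $u$ gives $\langle y,u\rangle=a\|y\|_\infty$. Hence
$$\|w-u\|_2=\langle y,w\rangle-a\|y\|_\infty.$$

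Let $\tau=\max(\|y\|_\infty,\eta)\le1$. Define two laws $\mathbb P^\pm$ for $(G,X)$ by independently overwriting each $X_j$, with probability $|y_j|/\tau$, by the constant $\mathbf 1\{\pm y_j>0\}$. Then $\mathbb E^+X_j-\mathbb E^-X_j=y_j/\tau$.

Given $G$, the density of $\mathbb P^\pm$ relative to the original law is a product of independent factors. The $j$th factor has mean one and variance at most $y_j^2/(q\tau^2)$. So the density has second moment at most $e^{1/(q\eta^2)}$. By Cauchy–Schwarz, $\mathbb E^\pm{\rm dist}(Z,I)\le M\epsilon/2$. Therefore
$$\langle y,w\rangle=\tau(\mathbb E^+Z-\mathbb E^-Z)\le\tau(a+M\epsilon)\le a\|y\|_\infty+\eta a+M\epsilon.\qquad∎$$

**Lemma 3.** *Suppose that $\|{\rm dist}(Z,[0,1])\|\le\epsilon$ and ${\rm sd}(Z)\ge\sigma-\epsilon$. Then $w$ lies within Euclidean distance $C(q,\Lambda)\,\epsilon$ of $e_j$ or $-e_j$ for some $j$.*

*Proof.* The two atoms give ${\rm Var}_GX_j\ge q/2$. Hence $q/2\le\sigma^2\le1/4$, and ${\rm Var}(X_j\pm X_k)\ge q$ for $j\ne k$. It follows that
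$$|{\rm Cov}(X_j,X_k)|\le\sigma^2-q/2\le(1-2q)\sigma^2.$$
Thus ${\rm Var}\langle u,X\rangle\le\sigma^2[(1-2q)\|u\|_1^2+2q\|u\|_2^2]$ for every $u$. When $\|u\|_1\le1$, this implies
$${\rm sd}\langle u,X\rangle\le\sigma-q\sigma(1-\|u\|_\infty). \tag{8}$$
We use Lemma 2 with $\eta=q\sigma/(4\sqrt\Lambda)$, for which $M\le2e^{16\Lambda/q^4}$.

*Case 1: $\|w\|_\infty<1/2$.* Apply Lemma 2 with $I=[0,1]$. By (5) and (8),
$$\sigma-\epsilon\le\sigma-q\sigma/2+\sqrt\Lambda(\eta+M\epsilon).$$
So $\epsilon\ge q\sigma/(4+4\sqrt\Lambda M)$. For any $j$, we then have $\|w-e_j\|_2\le3+M\epsilon\le C\epsilon$.

*Case 2: $|w_j|\ge1/2$ for some $j$.* Replacing $Z$ by $1-Z$ if necessary, write $w_j=1-a$ with $a\le1/2$. Put $w'=w-w_je_j$ and $Z'=b+\langle w',X\rangle$.

Given $G$, the variable $Z'$ is independent of $X_j$. Restricting to the events $X_j=0$ and $X_j=1$ gives $q\|Z'_-\|^2\le\epsilon^2$ and $q\|(Z'-a)_+\|^2\le\epsilon^2$. So $Z'_-+(Z'-a)_+$ has norm at most $\epsilon'=2\epsilon/\sqrt q$. This variable dominates both $-a$ and ${\rm dist}(Z',[0,a_+])$. Hence $a\ge-\epsilon'$, and Lemma 2 provides a vector $u'$ with
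$$u'_j=0,\qquad\|u'\|_1\le a_+,\qquad\|w'-u'\|_2\le\eta a_++M\epsilon'.$$

If $a>0$, the vector $u=(1-a)e_j+u'$ has $\|u\|_1\le1$ and $\|u\|_\infty=1-a$. By (5) and (8),
$$\sigma-\epsilon\le\sigma-q\sigma a+\sqrt\Lambda(\eta a+M\epsilon').$$
This gives $\frac34q\sigma a\le\epsilon+\sqrt\Lambda M\epsilon'$. Thus $|a|\le C\epsilon$ for either sign of $a$. Finally, $\|w-e_j\|_2\le3|a|+M\epsilon'\le C\epsilon$. ∎

### B. Proof of the Theorem

*Step 1) Small error implies small loss.* Take the optimal shift $t$, and put $\delta_r(i)=\|\widehat S_r(i)-S_r(i+t)\|$. By the triangle inequality, the three terms in (3) are at most
$$R\sum_r\delta_r(i)^2,\qquad\delta_1(i)^2,\qquad2\sum_{k=1}^2\big(\delta_1(i)^2+\delta_1(i+d_k)^2\big).$$
Averaging over $i$ gives $\mathcal L\le(R+9){\rm Err}$.

For the converse, put $\epsilon=\sqrt{\mathcal L}$. Below, $C$ may change from line to line but depends only on the stated parameters. Since ${\rm Err}\le R$, we may assume that $\epsilon$ is smaller than any fixed positive constant depending on those parameters. By invariance under $sV$, every bracket in (3) is at most $s^2\epsilon^2$.

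*Step 2) Each output pixel copies a true pixel.* Fix $i$. Theorem 1 gives $w$ and $b_1,\dots,b_R$ with $\|\widehat S_r(i)-b_r-\langle w,S_r\rangle\|\le C\epsilon$ for all $r$. The output $\widehat S_1(i)$ lies in $[0,1]$ and has standard deviation at least $\sigma-s\epsilon$. So Lemma 3 applies to $b_1+\langle w,S_1\rangle$, with $C\epsilon$ in place of $\epsilon$.

Using (5) and adjusting the $b_r$, we obtain one pixel $j$ and one sign $\xi\in\{1,-1\}$ such that
$$\|\widehat S_r(i)-b_r-\xi S_r(j)\|\le C\epsilon\qquad\text{for all }r.$$
Each $S_r(j)$ takes each of the values $0$ and $1$ with probability at least $q$. So both $b_r$ and $b_r+\xi$ lie within $C\epsilon$ of $[0,1]$.

If $\xi=-1$, then $|b_r-1|\le C\epsilon$, and $\sum_r\widehat S_r(i)$ lies within $C\epsilon$ of $R-1\ge2$. This contradicts the first term of (3) for small $\epsilon$. Hence $\xi=1$ and $|b_r|\le C\epsilon$. Writing $\pi(i)=j$, we have
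$$\|\widehat S_r(i)-S_r(\pi(i))\|\le C\epsilon\qquad\text{for all }r. \tag{9}$$
Choose $\pi$ in this way on one $s\times s$ block, and extend it by $\pi(i+v)=\pi(i)+v$ for $v\in sV$. By admissibility, (9) holds at every pixel.

*Step 3) The map $\pi$ is a shift.* By (9) and the third term of (3),
$$\|S_1(\pi(i+d_k))-S_1(\pi(i))\|\le\rho+C\epsilon<\rho+\mu.$$
Assumption 3 then gives $\pi(i+d_k)-\pi(i)\in\{0,\pm d_1,\pm d_2\}$.

Add these increments, as integer vectors, along $i,i+d_k,\dots,i+sd_k$. Their sum $z$ satisfies $\|z\|_1\le s$ and $z\equiv sd_k\pmod n$. Since $n>2s$, we must have $z=sd_k$. So each of the $s$ increments equals $d_k$. Thus $\pi(i)=i+t$ for a fixed $t$, and (9) gives ${\rm Err}\le C\mathcal L$.

Finally, for every $f\in\mathcal F$,
$${\rm Err}(\widehat f)\le C\mathcal L(\widehat f)\le C\mathcal L(f)\le C(R+9){\rm Err}(f).\qquad∎$$

## Appendix D. Proof of Theorem 3

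*Step 1) The scene.* Take pure pixels from the Potts model. A labeling has probability proportional to $e^{\beta E}$, where $E$ counts the adjacent pairs with equal labels.

This law has full support, so Lemma 1(d) gives Assumptions 1–2. The proof of that part also applies when $R=2$, because the uniform law on the two vertices is $\frac14$-rigid. Expanding at $\beta=0$ gives, for $v\ne0$,
$$\mathbb E[S_1(0)S_1(v)]=R^{-2}+\beta R^{-2}(1-R^{-1})\,\mathbf 1\{|v|=1\}+O(\beta^2).$$
So Assumption 3 holds for small $\beta>0$.

*Step 2) The degradation.* Let $\mathcal D$ take a weighted average over each $s\times s$ block, with positive weights that are linearly independent over $\mathbb Q$. It is injective on binary maps. A translator can therefore invert $\mathcal D$ and then apply any rule to the true maps.

*Step 3) The translators.* Since $s\ge4$, a block has two positions $j,j'$ whose neighbors all lie in that block. Call the other $s^2-2$ pixels the *frame*. If the frame carries a single label, exchanging the labels at $j$ and $j'$ leaves $E$ unchanged.

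Perform this exchange in every block whose frame carries a single label. This is an involution that preserves the law of $S$, as required in (c). When $R=2$, each material can carry it out alone, by exchanging its two values whenever its own map is constant on the frame. This gives the translator in (a).

For (b), let each material exchange its two values only when its own map equals one throughout the frame. On $S_r$, this agrees with the law-preserving involution that exchanges labels in the blocks whose frame has label $r$. Hence $\widehat S_r$ has the law of $S_r$. All three rules commute with shifts in $sV$.

*Step 4) The error is positive.* Consider scenes with label $1$ everywhere except for one pixel with label $2$. If that pixel is at position $j$ of a block, then $\widehat S\ne S$. If it is at a block corner, then $\widehat S=S$, which differs from every nonzero shift of $S$. Both scenes have positive probability, so no shift gives zero error. ∎
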